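# On the Consistency of Cluster-aware Supervised Learning: A Sharp Threshold, Dimension-free Bounds, and Exact Error Curves

Claude

*Autonomous unpublished manuscript*

Cluster-aware supervised learning (CluSL) fits $K$ local regression models by minimizing the squared loss plus $\rho$ times the k-means cost of the features. A training point chooses its cluster with the help of its response, whereas a test point goes to the nearest centroid. This paper determines when the resulting predictor is consistent. As $K$ and the sample size grow, the answer depends on one number $\Lambda>0$. For uniform features and Gaussian noise, $\Lambda$ is $\rho$ times the within-cluster variance per feature, divided by the noise variance. We prove that each dimension $d$ has a critical value $\Lambda_d$, independent of the regression function and the feature density. Every near-optimal solution is consistent above it, and every near-optimal solution is inconsistent below it. For Gaussian noise, $1\le\Lambda_d\le C$ with an absolute constant $C$. We also prove that whenever CluSL is consistent, its centroids have the same limiting distribution as those of plain k-means. For one uniform feature and Gaussian noise we solve the model exactly: $\Lambda_1=1$, and below the threshold the training and test errors tend to $\sqrt\Lambda$ and $1+\sqrt\Lambda-\Lambda$ times the noise variance.

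*Key words*: Clustering, Supervised Learning, Consistency, Phase Transition, Quantization, Log-concavity.

## 1. Introduction

When the relation between features and response varies across a population, it is natural to cluster the data and fit one simple model per cluster. The CluSL framework of Chen and Xie (2022) does both in a single optimization problem. Its parameter $\rho$ interpolates between cluster-wise linear regression ($\rho=0$) and clustering first, then fitting ($\rho$ large). The hope is that an intermediate $\rho$ lets the responses steer the clusters and so improves prediction.

There is also a danger. A house that sold above its value by chance can join a cluster whose model predicts high prices, and thereby raise that model further. An unsold house has no such choice. This mismatch is part of the objective, so more data need not remove it. This paper identifies the values of $\rho$ for which it is harmful, and shows how little steering remains when it is not.

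### 1.1. Relevant Literature

**Cluster-wise regression with a k-means penalty.** Objectives of this kind appear in Brusco et al. (2003), in the K-plane regression of Manwani and Sastry (2015), in the Voronoi version of PARC (Bemporad 2021), and for general losses in Chen and Xie (2022). The guarantees in this line of work concern descent, termination and stationarity. Chen and Xie also show that CluSL reduces to clustering first once $\rho$ exceeds a data-dependent value, defined through gaps between the costs of partitions.

The evidence on prediction is empirical. Brusco et al. (2008) observed that cluster-wise regression fits pure noise. Gitman et al. (2018) found that K-plane regression works best with the largest penalty, and suggested that regression on ordinary k-means clusters would do as well. They, and later Bu et al. (2026), respond by changing the assignment rule. To our knowledge, the range of $\rho$ in which the original predictor is consistent was not known.

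**Hard assignments and quantization.** Hard assignment is known to bias mixture estimates (Bryant and Williamson 1978, Serov et al. 2026). The idea that clustering ignores a coordinate until its variance reaches a critical level appears in reverse water-filling (Cover and Thomas 2006), self-organizing maps (Ritter and Schulten 1988), deterministic annealing (Rose et al. 1990), and the quantization model of Liberty et al. (2026). Our threshold has the water-filling form. It concerns near-optimal solutions of a hard clustering problem with unbounded regression coefficients, and the error of a different assignment rule at test time.

We rely on the quantization theory of Zador (1982) and Graf and Luschgy (2000), and Proposition 3 adapts Zador's comparison with balls. Our boundary estimates resemble the margin condition that Levrard (2015) assumes for k-means.

### 1.2. Summary of Contributions

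(i) We prove a sharp consistency threshold in every dimension, for all continuous regression functions, all continuous positive feature densities on a cube, and sub-Gaussian noise (Theorem 2).

(ii) We bound the threshold by an absolute constant. This follows from a nonasymptotic inequality for log-concave features: the amount of noise that a solution fits is at most a constant times its suboptimality as a clustering (Theorem 1). The inequality also gives a dimension-free result for fixed $K$ (Corollary 2).

(iii) We show that consistent solutions spread their centroids as k-means does, whatever the regression function. With one feature, no $\Lambda>0$ improves the leading term of the approximation error of clustering first (Corollary 1). This is an asymptotic form of the suggestion of Gitman et al. (2018).

(iv) We derive the exact training and test errors for one uniform feature and Gaussian noise (Theorem 3).

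Section 2 sets up the model and Section 3 bounds the critical constant. Section 4 proves the threshold and the error curves, Section 5 treats fixed $K$, and Section 6 concludes.

*Notation:* We write $|\cdot|$ for Euclidean norm, volume or cardinality, and $t_+=\max\{t,0\}$. For a finite set $M$, let $D(M)=\mathbb E\,\mathrm{dist}^2(X,M)$, and let $D_J=\min_{|M|\le J}D(M)$. The positive constants $c,C$ may change from line to line. They are absolute in Sections 3.2 and 5, and may depend on the model elsewhere.

## 2. Model Formulation

### 2.1. Setting

We observe $n$ independent copies of $(X,Y)$, where $Y=g(X)+\sigma\varepsilon$ and $\sigma>0$. The function $g$ is continuous on $[0,1]^d$, and $X$ has a continuous positive density $f$ on that cube. The noise $\varepsilon$ is independent of $X$ and satisfies
$$\mathbb E e^{t\varepsilon}\le e^{t^2/2}\ \text{ for all real }t,\qquad \kappa:=\mathbb E\varepsilon^2>0 .$$
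"Gaussian noise" means $\varepsilon\sim\mathcal N(0,1)$.

An *expert* is a pair $(m,\theta)$ of a centroid $m\in[0,1]^d$ and an affine function $\theta$. After the assignment variables are eliminated, least-squares CluSL minimizes
$$R_\rho=\frac1n\sum_{i=1}^n\min_{k\le K}\Big[(Y_i-\theta_k(X_i))^2+\rho|X_i-m_k|^2\Big].\tag{1}$$
A solution is *near-optimal* if its value is within $o_P(1)$ of the minimum. Its training error $\mathrm{Err}_n$ is the squared-loss part of (1).

The predictor is $\widehat g(x)=\theta_{N}(x)$, where $N$ indexes the centroid nearest to $x$ and ties are broken uniformly at random. Fix $\bar y\ge\|g\|_\infty+\sigma$, and let $\bar g$ be $\widehat g$ clipped to $[-\bar y,\bar y]$. The excess test error is
$$\mathrm{Risk}_n=\mathbb E\big[(\bar g(X)-g(X))^2\mid\text{data}\big].$$
Clipping only reduces the error, so our lower bounds also hold for $\widehat g$.

We fix $d$ and let $K\to\infty$ with $K\log K=o(n)$. Let $\nu$ be the probability density proportional to $f^{d/(d+2)}$, and let $G_d$ be the constant in (F1) below. We assume that the limit
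$$\Lambda:=\lim\frac{\rho\,G_d\,(K\max\nu)^{-2/d}}{\sigma^2}\in(0,\infty]\tag{2}$$
exists. For uniform $f$, it equals $\lim\rho D_K/(d\sigma^2)$.

### 2.2. Known Results

We use three groups of facts.

**(F1)** (Graf and Luschgy 2000, Theorems 6.2 and 7.5.) For a compactly supported density $f$,
$$K^{2/d}D_K\to dG_d\Big(\int f^{d/(d+2)}\Big)^{(d+2)/d},$$
where $0<G_d\le G_1=1/12$. For the uniform law on a cube $Q$, we have $D_J\ge dG_d(|Q|/J)^{2/d}$ for every $J$. The empirical measures of $K$ points with distortion $(1+o(1))D_K$ converge weakly to $\nu$.

**(F2)** Marginals of log-concave functions are log-concave (Prékopa 1973). If $X$ is log-concave and $\theta\ne0$ is affine, then $\mathbb E\exp\big(|\theta(X)|/(C\,\mathbb E|\theta(X)|)\big)\le2$ with $C$ absolute (Borell 1974). A law with density at most $F$ has variance at least $F^{-2/d}/(2\pi e)$ in some direction, because the Gaussian maximizes entropy for a given covariance.

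**(F3)** Truncate a finite-dimensional space of functions to $[0,b]$. For every probability measure, its $L^1$ covering number at radius $\eta b$, $0<\eta<1$, is at most $(C/\eta)^C$. Here $C$ depends only on the dimension of the space (van der Vaart and Wellner 1996, Section 2.6).

### 2.3. Model Properties

We reduce CluSL to a *pure-noise problem*. For a configuration of $J$ experts with centroid set $M$, put
$$h_k=(\varepsilon-\theta_k(X))^2+|X-m_k|^2,\qquad H=\min_kh_k .$$
For an assignment $Z=Z(X,\varepsilon)\in\{1,\dots,J\}$, define the *gain* and the *distortion* by
$$\Gamma=\mathbb E\big[2\varepsilon\theta_Z(X)-\theta_Z(X)^2\big],\qquad S=\mathbb E|X-m_Z|^2 .$$
Then $\mathbb Eh_Z=\kappa-\Gamma+S$, so $\Gamma$ is the amount of noise that is fitted. Unless stated otherwise, $Z$ minimizes $h_k$. An expert is *null* if $\theta=0$. When $X$ lies in a cube, we may allow centroids outside it, because projecting them onto the cube lowers the cost.

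**Definition 1** *The critical constant $\Lambda_d$ is the least number such that*
$$\Gamma\le\Lambda_d\Big(\frac S{G_d}+\frac{2J}{|Q|}-(d+2)\Big)\tag{3}$$
*for $X$ uniform on any cube $Q\subset\mathbb R^d$, every configuration, and every assignment.*

The bracket is nonnegative by (F1), and $\Lambda_d$ depends only on $d$ and the law of $\varepsilon$. Fix any $\omega>0$ and put $\lambda=G_d\omega^{-2/d}$. Dilating space by $\omega^{1/d}$ shows that $\Lambda_d$ is also the least constant in
$$\Gamma\le\frac{\Lambda_d}{\lambda}\Big(S+\frac{2\lambda J}{\omega|Q|}-(d+2)\lambda\Big).\tag{4}$$

Now let $\Lambda<\infty$ and $L=\sqrt\rho/\sigma$. Then $K/L^d$ tends to some $\tau\in(0,\infty)$. The *scaled problem* is the pure-noise problem with features $LX$, which we again call $X$. Their density on $[0,L]^d$ lies between $c/K$ and $C/K$.

Let $S_0$ be the limit of the optimal $K$-point distortion of the scaled features, and let $\lambda(x)=G_d(\tau\nu(x))^{-2/d}$ on $[0,1]^d$. By (2) and (F1),
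$$\Lambda=\min_x\lambda(x),\qquad d\,f(x)\lambda(x)=S_0\,\nu(x).\tag{5}$$

Let $V(J)$ be the infimum of $\mathbb EH$ over configurations with at most $J$ experts. A sequence of configurations is *minimizing* if it has $(1+o(1))K$ experts and $\mathbb EH\le V((1-\zeta)K)+o(1)$ for every fixed $\zeta>0$. By (F1) and comparison with null experts, such a sequence satisfies
$$S\ge D(M)\ge S_0-o(1),\qquad \mathbb EH\le\kappa+S_0+o(1).\tag{6}$$

**Observation 1** *In the scaled problem, let $W$ be a random index with $\mathbb E|X-m_W|^2=O(1)$. If the centroids of a set of experts are covered by $o(K)$ unit balls, then $W$ belongs to that set with probability $o(1)$.*

Indeed, for every $R$ this probability is at most $O(R^{-2})+o(1)(R+1)^d$.

The next result removes both the sample and the regression function.

**Proposition 1** *Let $\Lambda<\infty$, and take a near-optimal solution of (1). There are random variables $\xi_n=o_P(1)$ and a configuration of the scaled problem, made of $K$ experts with centroids $Lm_k$ and $o(K)$ null experts, such that the following hold along every sequence of datasets with $n\to\infty$ and $\xi_n\to0$.*

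*(i) For every $\zeta>0$, $\ \mathbb EH-o(1)\le R_\rho/\sigma^2\le V((1-\zeta)K)+o(1)$. In particular, the configurations are minimizing.*

*(ii) At a random test point, $(\widehat g-g)/\sigma$ differs from $\theta_N(X)$ by a term that tends to zero in probability.*

*Proof:* Map an expert $(m,\theta)$ to the expert with centroid $Lm$ and function $(\theta(\cdot/L)-g(m))/\sigma$. This is a bijection. Uniform continuity gives $\delta_n\to0$ such that
$$|g(x)-g(m)|/\sigma\le\delta_n(1+L|x-m|)\quad\text{for all }x,m.\tag{7}$$
Let $\sigma^2h'$ be the cost of an expert in (1), and let $h$ be the cost of its image. Then $|\sqrt{h'}-\sqrt h|\le\delta_n(1+\sqrt h)$. Hence, uniformly over solutions,
$$1+R_\rho/\sigma^2=(1+o(1))(1+\mathbb E_nH),$$
where $\mathbb E_n$ is the sample average.

Each $h_k$ is a quadratic polynomial in $(X,\varepsilon)$. Apply (F3) to each expert at radius $\eta b/K$. For fixed $b$ and $\eta$, the functions $\min\{H,b\}$ then have log-covering number $O(K\log K)=o(n)$. Symmetrization and Hoeffding's inequality give $\sup|(\mathbb E_n-\mathbb E)\min\{H,b\}|=o_P(1)$. This remains true for some sequence $b=b_n\to\infty$ with $b_n^2=o(n)$.

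Choose a grid of $J_0=o(K)$ null experts that has a centroid within squared distance $b_n/2$ of every point of $[0,L]^d$. Adding the grid replaces $H$ by
$$H^+\le\min\{H,\varepsilon^2+b_n/2\}\le\min\{H,b_n\}+(\varepsilon^2-b_n/2)_+ .$$
Thus $\mathbb EH^+\le\mathbb E_nH+o_P(1)$ uniformly.

Conversely, add the grid to a deterministic configuration whose value is $V(K-J_0)+o(1)$. By Chebyshev's inequality, the result has sample cost at most $V(K-J_0)+o_P(1)$.

Take the image of the given solution together with the grid. Let $\xi_n$ be the sum of the optimality gap and the absolute values of the two $o_P(1)$ terms. This proves (i). Part (ii) follows from (7), because by Observation 1 a grid centroid is nearest with probability $o(1)$. Q.E.D.

## 3. The Critical Constant and Its Bounds

### 3.1. Tilted Experts and a Dual Bound

Write $\theta(x)=a+\beta^\top(x-m)$ and $t=1+|\beta|^2$. Completing the square gives
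$$h=\frac{(\varepsilon-a)^2}{t}+u^\top(I+\beta\beta^\top)u,\qquad u=x-m-\frac{(\varepsilon-a)\beta}{t}.\tag{8}$$
If all experts have $a=0$ and the same slope, the noise merely translates the clusters. This is a cheap way to fit it.

**Proposition 2** *Let $X$ be uniform on $[0,L]^d$, and fix $\tau>0$ and $t\ge1$. Put $\lambda=G_d\tau^{-2/d}$. As $L\to\infty$, there are configurations with at most $\tau L^d$ experts and*
$$\mathbb EH\le\kappa/t+d\lambda t^{1/d}+o(1).$$
*Consequently, $\Lambda_d\ge\kappa$.*

*Proof:* Let $A=\mathrm{diag}(\sqrt t,1,\dots,1)$ and $\eta>0$. Repeat periodically an optimal quantizer of a large cube. By (F1), this gives a set $M'$ with density below $\tau/\sqrt t$ and mean squared distance at most $d\lambda t^{1/d}+\eta$.

Use the centroids $A^{-1}M'\cap[0,L]^d$, with $a=0$ and $\beta=\sqrt{t-1}\,e_1$. By (8), at distance more than $C(1+|\varepsilon|)$ from the boundary,
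$$H=\varepsilon^2/t+\mathrm{dist}^2\big(A(X-\varepsilon\beta/t),M'\big).$$
Everywhere, $H\le C(1+\varepsilon^2)$. Averaging over $X$, using dominated convergence and letting $\eta\to0$ proves the bound.

If $\lambda<\kappa$, the bound is strictly below $\kappa+d\lambda$ for $t$ slightly above $1$. If $\Lambda_d\le\lambda$, then (4) with $\omega=\tau$ gives $S-\Gamma\ge d\lambda$, a contradiction. Hence $\Lambda_d\ge\kappa$. Q.E.D.

For Gaussian noise, the best tilt and its value are
$$t_*=\max\{1,\lambda^{-d/(d+1)}\},\qquad \Psi(\lambda)=\frac1{t_*}+d\lambda t_*^{1/d}.$$
We now prove a lower bound of the same form. Let $v_d$ be the volume of the unit ball, and let $B_d=v_d^{-2/d}/(d+2)$. Note that $B_1=G_1$.

**Proposition 3** *Let the noise be Gaussian and $\tau>0$. Put $\lambda=B_d\tau^{-2/d}$, $s=(d+2)\lambda t_*^{1/d}$ and $U=s+\varepsilon^2/t_*$. Every expert satisfies*
$$I(a,\beta):=\mathbb E\int_{\mathbb R^d}(U-h)_+\,dx\le I_*:=\frac{2s}{(d+2)\tau},$$
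*with equality only if $a=0$ and $t=t_*$. Moreover, for $X$ uniform on a cube $Q$,*
$$\mathbb EH\ge\Psi(\lambda)-I_*\Big(\frac J{|Q|}-\tau\Big)+\mathbb E(H-U)_++\frac1{|Q|}\sum_k\big(I_*-I(a_k,\beta_k)\big).\tag{9}$$
*Consequently, $\Lambda_1=1$.*

*Proof:* Put $q=t/t_*$, $y=\varepsilon^2-(\varepsilon-a)^2/q$ and $\bar\lambda=\max\{1,\lambda\}$. We have $st_*=(d+2)\bar\lambda$, $\det(I+\beta\beta^\top)=t$, and $\int(r-|u|^2)_+du=\frac{2v_d}{d+2}r_+^{1+d/2}$. Therefore (8) gives
$$I(a,\beta)=I_*\,q^{-1/2}\,\mathbb E\Big(1+\frac y{(d+2)\bar\lambda}\Big)_+^{(d+2)/2}\le I_*\,q^{-1/2}\,\mathbb Ee^{y/(2\bar\lambda)} .$$
The inequality is strict unless $y\equiv0$, that is, unless $a=0$ and $q=1$.

The function $q^{-1/2}e^{y/2}$ is the likelihood ratio of $\mathcal N(a,q)$ to $\mathcal N(0,1)$, so $\mathbb Ee^{y/2}=\sqrt q$. This settles the case $\lambda\le1$. If $\lambda>1$, then $q=t\ge1$, and Jensen's inequality gives $\mathbb Ee^{y/(2\lambda)}\le q^{1/(2\lambda)}\le\sqrt q$.

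Next, $H\ge U+(H-U)_+-\sum_k(U-h_k)_+$ and $\mathbb EU-\tau I_*=\Psi(\lambda)$. Taking expectations proves (9).

For $d=1$ and $\lambda=1$, (9) yields $1-\Gamma+S\ge4-2J/(\tau|Q|)$ for every assignment. This is (4) with constant $1$. Proposition 2 gives the reverse bound. Q.E.D.

### 3.2. A Dimension-free Upper Bound

Balls do not tile space when $d\ge2$, so (9) does not show that $\Lambda_d$ is finite. We instead compare a configuration with the k-means optimum without knowing what that optimum is.

In this subsection, $X$ has a log-concave density bounded by $F$, and $P$ is its law. We need two lemmas.

**Lemma 1** *There is an absolute $c_0\in(0,1]$ with the following property. Every convex set $B$ with $P(B)>0$ splits into two convex halves of equal probability whose average total variance is smaller than that of $B$ by at least $c_0(P(B)/F)^{2/d}$.*

*Proof:* Condition on $B$. By (F2), some unit projection $\xi$ of $X$ has variance at least $(P(B)/F)^{2/d}/(2\pi e)$. Cut at its median. The total variance falls by at least $(\mathbb E|\xi-\mathrm{med}\,\xi|)^2$, which is at least $c\operatorname{Var}\xi$ by (F2). Q.E.D.

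**Lemma 2** *Let $W$ be a finite measure with a log-concave density. Let $\gamma$ be a concave function whose level sets have measure zero, and let $V=\{\gamma\ge0\}$. If $\int_V\gamma\,dW\ge c_1W(V)>0$, then for all $t>0$,*
$$W(0\le\gamma\le t)\le\frac{2t}{c_1}W(V),\qquad W(-t\le\gamma\le0)\le(e^{t/c_1}-1)W(V).$$

*Proof:* By (F2), $\psi(t)=W(\gamma\ge t)/W(V)$ is log-concave. Also $\psi(0)=1$ and $\int_0^\infty\psi\ge c_1$.

If $\psi(-t)=e^{rt}$, then $\psi(s)\le e^{-rs}$ for $s\ge0$. Hence $r\le1/c_1$, which is the second bound.

If $\psi(t)=e^{-rt}$, then $\psi(s)\le e^{-rs}$ for $s\ge t$, so $c_1\le t+1/r$. For $t\le c_1/2$ this gives $1-\psi(t)\le rt\le2t/c_1$. For larger $t$ the first bound is trivial. Q.E.D.

**Theorem 1** *Let $\mu>0$ and $\Phi=\min_{j\ge1}(D_j+\mu j)$. Every configuration of $J$ affine experts and every assignment satisfy*
$$\Gamma\le C\,(F/\mu)^{2/(d+2)}\,(S+\mu J-\Phi),\tag{10}$$
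*where $C$ is absolute. Consequently, $\kappa\le\Lambda_d\le C$ for all $d$.*

*Proof:* Inequality (10) is invariant under dilations if $\mu$ scales as a squared length. We may therefore assume $F=\mu$. Put $\Delta=S+\mu J-\Phi$. We must show that $\Gamma\le C\Delta$.

*Step 1: repair the centroids.* Retain a subset $\mathcal G$ of the experts and add a finite set $\mathcal A$ of null experts. Let $M'\neq\emptyset$ be the resulting set of centroids. Choose $(\mathcal G,\mathcal A)$ so that
$$\Xi=D(M')+\tfrac\mu2|\mathcal G|+\tfrac{3\mu}2|\mathcal A|$$
is within $\mu/4$ of its infimum and no larger than for the original configuration. Then:

(a) deleting one of these centroids raises $D(M')$ by at least $\mu/4$, so they are distinct;

(b) adding any $j\ge1$ points lowers $D(M')$ by at most $2\mu j$.

Let $b=J-|\mathcal G|$ be the number of discarded experts. Since $\Phi\le D(M')+\mu(|\mathcal G|+|\mathcal A|)$, we have
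$$\Phi+\tfrac\mu2(b+|\mathcal A|)\le\Xi+\tfrac\mu2J\le S+\mu J .$$
Hence $\mu(b+|\mathcal A|)\le2\Delta$. The same bound on $\Phi$ gives $S-D(M')\le\Delta+\mu(|\mathcal A|-b)$.

For $m\in\mathbb R^d$, define the convex function $q_m(x)=|x-m|^2-\mathrm{dist}^2(x,M')$, and write $q_k=q_{m_k}$. It is nonnegative for retained experts. For discarded experts, (b) gives $\mathbb E(-q_k)_+\le2\mu$. Therefore
$$\mathbb E(q_Z)_+\le S-D(M')+2\mu b\le3\Delta.\tag{11}$$

*Step 2: bound the enlarged cells.* We claim that
$$P(q_m\le t)\le C\mu e^{Ct}\qquad\text{for all }m\text{ and }t\ge0.\tag{12}$$
Let $B=\{q_m\le t\}$ and $j=\lceil(t+3)/c_0\rceil$, and suppose that $P(B)\ge2^j\mu$. Apply $j$ rounds of Lemma 1, and add the means of the $2^j$ pieces to $M'$. Every piece has probability at least $\mu=F$, so each round lowers the average variance by at least $c_0$. On $B$ we have $\mathrm{dist}^2(x,M')\ge|x-m|^2-t$. Thus $D(M')$ falls by at least $P(B)(jc_0-t)\ge3\mu2^j$, contradicting (b). This proves (12).

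For $m_k\in M'$, define the concave function
$$\gamma_k(x)=\mathrm{dist}^2(x,M'\setminus\{m_k\})-|x-m_k|^2 .$$
The Voronoi cell of $m_k$ is $V_k=\{\gamma_k\ge0\}=\{q_k\le0\}$. Property (a) says that $\mathbb E[\gamma_k1_{V_k}]\ge\mu/4$, and (12) gives $P(V_k)\le C\mu$. Hence
$$\mathbb E[\gamma_k\mid V_k]\ge c.\tag{13}$$
If $|M'|=1$, then $\gamma_k=\infty$ and the terms involving $\gamma_k$ below vanish.

*Step 3: bound the gain by a truncated gain.* We use the averaged likelihood ratio familiar from Hellinger theory (van de Geer 2000). For a real number $\theta$, put
$$y=2\varepsilon\theta-\theta^2,\qquad w=8\log\frac{1+e^{y/4}}2,\qquad\delta=\min\{1,|\theta|\}.$$
Then $w\ge y$ and $w\ge-6$. Since $\mathbb Ee^{y/4}\le e^{-\theta^2/8}$, Jensen's inequality gives
$$\mathbb E_\varepsilon w\le-4(1-e^{-\theta^2/8})\le-\delta^2/3.\tag{14}$$

We also have $\mathbb E_\varepsilon e^{|w|/(8\delta)}\le C$ for $\theta\neq0$. For $|\theta|\ge1$, this follows from $e^{|w|/8}\le e^{w/8}+2$. For $|\theta|\le1$, it follows from $|w|\le2|y|\le\delta(4|\varepsilon|+2)$. Hence, for $s\ge0$,
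$$\mathbb E_\varepsilon(|w|-s)_+\le C\delta e^{-s/(8\delta)},\qquad\mathbb E_\varepsilon(|w|+6-s)_+\le Ce^{-s/8}.\tag{15}$$

Let $w_k,\delta_k$ be these quantities at $\theta=\theta_k(X)$. Let $N'$ index the point of $M'$ nearest to $X$, and let $T$ be a large absolute constant. Pointwise,
$$w_Z\le T(q_Z)_++w_{N'}+\sum_{k\in\mathcal G}\big(|w_k|-\tfrac T2|\gamma_k|\big)_++\sum_{k\text{ discarded}}\big(|w_k|+6-T(q_k)_+\big)_+ .\tag{16}$$
This is clear if $Z=N'$. If $Z\ne N'$ is retained, use $q_Z=|\gamma_Z|\ge|\gamma_{N'}|$, and note that $w=0$ for added experts. If $Z$ is discarded, use $w_{N'}\ge-6$.

For large $T$, (12) and (15) show that the last sum has expectation at most $C\mu b\le C\Delta$.

*Step 4: absorb the retained experts.* Fix $k\in\mathcal G$ with $\theta_k\neq0$, and drop the index. We show that, for large $T$,
$$\mathbb E\big(|w|-\tfrac T2|\gamma|\big)_+\le\frac CT\,\mathbb E[\delta^21_V],\tag{17}$$
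with $C$ independent of $T$.

Let $\alpha=\mathbb E[|\theta|\mid V]$ and $\bar\alpha=\min\{1,\alpha\}$. By (F2) and the Paley–Zygmund inequality,
$$\mathbb E[\delta^21_V]\ge c\bar\alpha^2P(V).\tag{18}$$
Put $s=T|\gamma|/16$ and $z=1+|\theta|/\alpha$. Since $\delta\le\min\{1,\bar\alpha z\}$,
$$\delta e^{-s/\delta}\le\bar\alpha z\,e^{-s/(2\bar\alpha z)}e^{-s/2}\le C\bar\alpha z^3\varphi(s),\qquad\varphi(s):=\frac{e^{-s/2}}{(1+s/\bar\alpha)^2}.\tag{19}$$

We have $z^3\,dP\le dW_++dW_-$, where the measures $dW_\pm=(2\pm\theta/\alpha)_+^3\,dP$ are finite and log-concave. Let $W$ be either of them. Conditionally on $V$, the weight $dW/dP$ has mean at least $1$ by Jensen's inequality, and second moment at most $C$ by (F2). In particular, $P(V)\le W(V)\le CP(V)$.

Lemma 2 applies to $P$ by (13). With the Cauchy–Schwarz inequality, it gives $W(0\le\gamma\le t)\le C\sqrt t\,W(V)$. Taking $t$ to be a small constant shows that $\int_V\gamma\,dW\ge cW(V)$. So Lemma 2 also applies to $W$, and
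$$W(|\gamma|\le t)\le Cte^{Ct}P(V).$$
For large $T$, it follows that
$$\int\varphi(s)\,dW\le\frac{CP(V)}T\int_0^\infty(-\varphi'(r))\,re^{r/4}\,dr\le\frac{C\bar\alpha P(V)}T .$$
The last step uses
$$(-\varphi'(r))\,re^{r/4}\le\frac{2r/\bar\alpha}{(1+r/\bar\alpha)^3}+\frac{\bar\alpha}2e^{-r/4}.$$
Together with (15), (18) and (19), this proves (17).

*Step 5: conclude.* By (14), $\mathbb Ew_{N'}\le-\frac13\sum_{k\in\mathcal G}\mathbb E[\delta_k^21_{V_k}]$. For large $T$, this cancels the sum of the bounds (17). Now (11) and (16) give
$$\Gamma\le\mathbb Ew_Z\le(3T+C)\Delta,$$
which is (10).

Finally, let $X$ be uniform on a cube $Q$ and take $\mu=2G_d/|Q|$. Then $\Phi\ge(d+2)G_d$ by (F1). So (10) implies (3) with the constant $\frac C2(2G_d)^{d/(d+2)}\le C$. The lower bound on $\Lambda_d$ is Proposition 2. Q.E.D.

## 4. Consistency Analysis

### 4.1. The Sharp Threshold

The next three lemmas concern the scaled problem with $0<\Lambda<\infty$. We begin above the threshold.

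**Lemma 3** *If $\Lambda>\Lambda_d$, then every minimizing sequence satisfies $\mathbb EH\to\kappa+S_0$, and $\theta_N(X)\to0$ in probability.*

*Proof:* We first show that
$$\Gamma\le\frac{\Lambda_d}\Lambda(S-S_0)+o(1)\tag{20}$$
for any configurations with $(1+o(1))K$ experts and any assignments with $\mathbb Eh_Z=O(1)$.

Partition $[0,L]^d$ into equal cubes $Q$ of side $\ell$, where $1\ll\ell\ll L$. Since $S=O(1)$, the probability $\pi$ that $m_Z$ and $X$ lie in different cubes tends to zero. Put in each cube a null grid of mesh $r\le\ell$, where $r\to\infty$ and $r^2\pi\to0$. Reassign those points to the grid of their own cube. This adds $o(K)$ experts, raises $S$ by at most $o(1)$, and lowers $\Gamma$ by at most $o(1)$. The last claim holds because $2\varepsilon\theta-\theta^2\le\varepsilon^2$.

Next, make $X$ uniform within each cube, keeping the probabilities $P(Q)$. This changes $S$ and $\kappa-\Gamma$ by factors $1+o(1)$.

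Choose $x_Q\in Q/L$ with $P(Q)=f(x_Q)|Q|/L^d$. Apply (4) in $Q$ with $\omega=\tau\nu(x_Q)$. The bracket is nonnegative and $\lambda(x_Q)\ge\Lambda$, so
$$\Gamma_Q\le\frac{\Lambda_d}\Lambda\Big(S_Q+\frac{2\lambda(x_Q)J_Q}{\tau\nu(x_Q)|Q|}-(d+2)\lambda(x_Q)\Big).$$
Average with weights $P(Q)$. By (5), the last two terms tend to $2S_0/d$ and $(d+2)S_0/d$. This proves (20).

For a minimizing sequence, (6) gives $-o(1)\le S-S_0\le\Gamma+o(1)$. Since $\Lambda_d/\Lambda<1$, (20) forces $S\to S_0$ and $\Gamma\to0$.

Now halve every $\theta_k$ and keep the assignment. By (20), the new gain $\Gamma'$ is at most $o(1)$. Hence
$$\mathbb E\,\theta_Z(X)^2=4\Gamma'-2\Gamma\to0.\tag{21}$$

It remains to show that $P(Z\ne N)\to0$. Since $S-D(M)\to0$, there is $t_n\downarrow0$ such that $|X-m_Z|^2-|X-m_N|^2\le t_n$ with probability $1-o(1)$. Put $r_n=t_n^{1/(2d+2)}$, and take a maximal family of disjoint pairs of experts whose centroids are within $r_n$.

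Deleting one centroid from each pair changes $D(M)$ by $o(1)$. Since $D(M)\to S_0$, (F1) shows that there are $o(K)$ pairs. By Observation 1, we may ignore the event that $Z$ or $N$ is paired.

The other centroids are $r_n$-separated. For fixed $R$, only $O(Kr_n^{-d})$ pairs of them are within distance $2R$. If $Z\ne N$ and $|X-m_Z|\le R$, then $X$ lies in a slab of volume $O(t_n/r_n)$ along the bisector of one such pair. The total probability of these slabs is $O(t_nr_n^{-d-1})=o(1)$. Letting $R\to\infty$ completes the proof. Q.E.D.

Below the threshold, fitting noise strictly lowers the objective.

**Lemma 4** *If $\Lambda<\Lambda_d$, then every minimizing sequence satisfies $\limsup\mathbb EH<\kappa+S_0$.*

*Proof:* Choose $x_0$ with $\lambda(x_0)=\Lambda$, and put $\omega=\tau\nu(x_0)$. Since $\Lambda_d$ is the least constant in (4), some configuration on some cube $Q$ has
$$\eta:=\Gamma-S-\frac{2\Lambda J}{\omega|Q|}+(d+2)\Lambda>0 .$$
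Let $A\subset[0,1]^d$ be a small cube containing $x_0$. Cover $LA$ with a tiling by translates of $Q$, each carrying this configuration. On the complement, place $(s\,\nu(A^c)+o(1))K$ null experts optimally. By (F1) and (5), the limiting cost is at most
$$\kappa+(S-\Gamma)\int_Af+s^{-2/d}S_0\,\nu(A^c).$$

The number of experts is $(1+o(1))K$ when $s\,\nu(A^c)+|A|J/(\tau|Q|)=1$. As $A$ shrinks, this means
$$s=1+|A|\,\nu(x_0)\Big(1-\frac J{\omega|Q|}\Big)+o(|A|).$$
By (5), the cost bound is then $\kappa+S_0-|A|f(x_0)\eta+o(|A|)$.

Fix $A$ small enough that this is below $\kappa+S_0$. Decreasing $s$ slightly keeps the strict inequality and uses at most $(1-\zeta)K$ experts for some $\zeta>0$. Q.E.D.

Lemma 4 alone does not imply poor prediction, because the experts that fit noise might have tiny Voronoi cells. The next lemma rules this out.

**Lemma 5** *Suppose that a minimizing sequence has $\theta_N(X)\to0$ in probability. Then $\mathbb EH\to\kappa+S_0$ and $D(M)\to S_0$.*

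*Proof:* Fix $\delta,R>0$. If $|a|+|\beta|>\delta$, the set $\{|x-m|\le R,\ |\theta(x)|\le\eta\}$ has volume $O(\eta)$ as $\eta\to0$, uniformly in the expert. Summing over the experts shows that $P(|a_N|+|\beta_N|>\delta)\to0$. This remains true for some $\delta=\delta_n\to0$.

Call an expert *flat* if $|a|+|\beta|\le\delta_n$, and *active* otherwise. Let $\pi_n\to0$ be the probability that $N$ is active. Choose $r=r_n\to0$ with $r^d\gg\pi_n+1/L$.

*Claim: every family of disjoint pairs of flat experts with centroids within $4r$ has size $o(K)$.* Suppose that there are at least $\zeta K$ pairs along a subsequence. Delete one expert from each pair and give its cluster to the other. The cost changes by $o(1)$, and the distortion is at most some constant $C_1$.

The clusters with probability at least $1/(4K)$ and conditional distortion at most $4C_1$ have total probability at least $1/2$. Take the $\lfloor\zeta K/2\rfloor$ heaviest of them, or all of them if there are fewer. Their total probability is at least $\zeta/5$.

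In each of these clusters, $X-m$ has bounded conditional density and second moment. So its first coordinate has conditional mean absolute value at least a constant $c>0$. Replacing $m$ by the two centroids $m\pm ce_1$, with the same function $\theta$, lowers the conditional cost by at least $c^2$. We obtain at most $(1-\zeta/3)K$ experts with cost at most $\mathbb EH-c^2\zeta/5+o(1)$. This contradicts the minimizing property and proves the claim.

Now take a maximal set $\mathcal T$ of active centroids with mutual distances above $4r$. For $m\in\mathcal T$, test points in the ball $B(m,r)$ are sent to centroids in $B(m,2r)$, and these larger balls are disjoint. By the claim, all but $o(K)$ of them contain at most one flat expert. Also, only $O((L/r)^{d-1})=o(K)$ points of $\mathcal T$ are within $r$ of the boundary of $[0,L]^d$.

For each remaining $m$, at least half of $B(m,r)$ is sent to active experts. Indeed, a single flat centroid beats $m$ on at most half of that ball. If it coincides with $m$, it wins the tie with probability at most $1/2$. So each remaining $m$ contributes at least $cr^d/K$ to $\pi_n$, and hence $|\mathcal T|=o(K)$.

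Every active centroid is within $4r$ of $\mathcal T$. By Observation 1, $Z$ is active with probability $o(1)$. Therefore
$$\Gamma\le\mathbb E[\varepsilon^21_{\{Z\text{ active}\}}]+2\delta_n\mathbb E\big[|\varepsilon|(1+|X-m_Z|)\big]=o(1).$$
Both conclusions now follow from (6). Q.E.D.

We can now prove the main theorem. Let $\nu_n$ be the empirical measure of the $K$ fitted centroids, and let $W_1$ be the Wasserstein distance.

**Theorem 2** *In the setting of Section 2.1, every near-optimal solution of (1) satisfies the following.*

*(i) If $\Lambda_d<\Lambda\le\infty$, then $\mathrm{Risk}_n\to0$ in probability.*

*(ii) If $0<\Lambda<\Lambda_d$, then $\mathbb P(\mathrm{Risk}_n\ge c)\to1$ for some $c>0$.*

*(iii) If $0<\Lambda\le\infty$, then for every $\eta>0$ there is $c>0$ such that*
$$\mathbb P\big(\mathrm{Risk}_n\ge c\ \text{ or }\ W_1(\nu_n,\nu)\le\eta\big)\to1 .$$

*Proof:* First let $\Lambda<\infty$. Part (i) follows from Proposition 1, Lemma 3 and the boundedness of $\bar g-g$.

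If (ii) fails, there is a sequence of datasets with $n\to\infty$, $\xi_n\to0$ and $\mathrm{Risk}_n\to0$. Since $\bar y>\|g\|_\infty$, Proposition 1 gives a minimizing sequence with $\theta_N(X)\to0$ in probability. Lemmas 4 and 5 then contradict each other.

If (iii) fails, there is such a sequence with $W_1(\nu_n,\nu)>\eta$. Lemma 5 gives $D(M)\to S_0$, so $\nu_n\to\nu$ by (F1). This is again a contradiction.

Now let $\Lambda=\infty$. Let $\widehat S$ be the sample distortion of the solution, and let $\widehat D\le\widehat S$ be the optimal sample k-means value. Compare with the optimal k-means centroids and the constant experts $g(m_k)$. Since $\widehat D\to0$,
$$\mathrm{Err}_n+\rho(\widehat S-\widehat D)\le\sigma^2\kappa+o_P(1).$$
This remains true for a smaller weight $\rho'$ whose limit (2) is finite and exceeds $\Lambda_d$.

For that weight, the Chebyshev argument in Proposition 1, applied to null experts, gives $\rho'\widehat D\le\sigma^2S_0+o_P(1)$. By Proposition 1 and Lemma 3, $\min R_{\rho'}\ge\sigma^2(\kappa+S_0)-o_P(1)$. Thus the solution is near-optimal for $\rho'$, and the finite case applies. Q.E.D.

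Part (iii) says that a consistent solution cannot move a positive share of its centroids toward the regions where $g$ is hard to fit. With one feature, this gives a sharp comparison of errors.

**Corollary 1** *Let $d=1$, $g\in C^2[0,1]$ and $0<\Lambda\le\infty$. Put $A_g=\frac1{720}\int f\,(g'')^2\nu^{-4}$. Every near-optimal solution satisfies*
$$\mathbb E\big[(\widehat g(X)-g(X))^2\mid\text{data}\big]\ge(A_g-o_P(1))K^{-4}.$$
*The best lines on $K$ intervals of equal $\nu$-mass, a partition that ignores the responses, have error $(A_g+o(1))K^{-4}$.*

*Proof:* On an interval of length $\ell$, every line has integrated squared error at least $\ell^5\min(g'')^2/720$. This follows by projecting on the second Legendre polynomial. By Taylor's theorem, the bound is attained up to $o(\ell^5)$, which gives the second statement.

Suppose that $\nu_n\to\nu$. A fixed interval $I$ then meets at most $(\nu(I)+o(1))K$ Voronoi cells. By convexity of $\ell^5$, the error on $I$ is at least
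$$(1-o(1))\,\frac{\min_If\cdot\min_I(g'')^2\,|I|^5}{720\,K^4\nu(I)^4}.$$
Sum over a fine partition of $[0,1]$. By Theorem 2(iii), with probability tending to one, either $\nu_n$ is as close to $\nu$ as required or the error exceeds a positive constant. Q.E.D.

### 4.2. Exact Error Curves

With one feature, the bounds of Section 3.1 coincide, and their equality case determines the predictor.

**Theorem 3** *Let $f$ be uniform, the noise Gaussian, and $0<\Lambda<\infty$.*

*(i) In every dimension,*
$$\Psi(B_d\Lambda/G_d)-o_P(1)\le\min R_\rho/\sigma^2\le\Psi(\Lambda)+o_P(1).$$

*(ii) If $d=1$, then every near-optimal solution satisfies, in probability,*
$$\mathrm{Err}_n\to\sigma^2\min\{1,\sqrt\Lambda\},\qquad\mathrm{Risk}_n\to\sigma^2\big(\sqrt\Lambda-\Lambda\big)_+ .$$

*Proof:* Part (i) follows from Propositions 1–3.

Let $d=1$. Then the optimal value tends to $\sigma^2\Psi(\Lambda)$, where $\Psi(\Lambda)=2\sqrt\Lambda$ for $\Lambda\le1$ and $\Psi(\Lambda)=1+\Lambda$ otherwise. For every fixed $\alpha>0$,
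$$\mathrm{Err}_n+\alpha\rho\widehat S\ge\sigma^2\Psi(\alpha\Lambda)-o_P(1),$$
with asymptotic equality at $\alpha=1$. The function $\Psi$ is differentiable. Letting $\alpha\to1$ from both sides gives $\mathrm{Err}_n\to\sigma^2(\Psi(\Lambda)-\Lambda\Psi'(\Lambda))$, as claimed.

For the test error, the case $\Lambda>1$ is Theorem 2(i). Let $\Lambda\le1$, and consider the minimizing sequence of Proposition 1. By Proposition 2, both nonnegative remainder terms in (9) tend to zero.

The function $I(a,\beta)$ is continuous and vanishes at infinity, by dominated convergence. So the equality case of Proposition 3 shows that all but $o(K)$ experts have $a=o(1)$ and $\beta^2=t_*-1+o(1)$, uniformly. By Observation 1, $Z$ and $N$ are such experts with probability $1-o(1)$.

Put $\ell=\sqrt{s/t_*}=\sqrt{3\Lambda}=1/(2\tau)$, and fix a small $\eta>0$. With probability $1-o(1)$, we have $H\le U+\eta$. If also $|\varepsilon|\le\eta$, then (8) gives
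$$\mathrm{dist}(X,M)\le|X-m_Z|\le\ell+O(\eta)+o(1).$$
The event $|\varepsilon|\le\eta$ has positive probability and is independent of $X$. Hence the bound on $\mathrm{dist}(X,M)$ holds with probability $1-o(1)$ without this condition.

On the other hand, $\mathrm{dist}(X,M)$ has density at most $2J/L\to1/\ell$. It therefore converges in law to the uniform distribution on $[0,\ell]$. Consequently $|\theta_N(X)|$ is asymptotically uniform on $[0,\ell\sqrt{t_*-1}]$.

Finally, $\ell^2(t_*-1)=3(\sqrt\Lambda-\Lambda)\le3/4$. So clipping is inactive in the limit, and the limiting second moment is $\sqrt\Lambda-\Lambda$. Q.E.D.

Two remarks are in order.

(a) The excess test error is not monotone in $\Lambda$. It peaks at $\sigma^2/4$ when $\Lambda=1/4$. By a diagonal argument, if $\Lambda$ tends to zero slowly enough, then optimal solutions with one feature have vanishing training error and are nevertheless consistent.

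(b) The two bounds in part (i) differ by a factor of at most $G_d/B_d$. This factor is below $1.008$ for $d=2$, by the hexagonal tiling, and is $1+O(1/d)$ in general (Zador 1982). In this model they give a benchmark for the optimality gap of any computed solution, such as an output of the RAM algorithm of Chen and Xie (2022).

## 5. Extension: A Fixed Number of Clusters in High Dimension

Theorem 1 does not require $K$ to be large. We apply it to the population version of (1) with an affine $g$. Call $K$ an *elbow* if it minimizes $D_j+\mu j$ over $j$ for some $\mu>0$.

**Corollary 2** *Let $g$ be affine, and let $d\ge1$ and $K\ge2$ be arbitrary.*

*(i) Suppose that $X$ has a log-concave density bounded by $F$, that $K$ is an elbow, and that $\rho>C\sigma^2(KF)^{2/d}$. Then every optimal solution has optimal k-means centroids and $\theta_k=g$ for all $k$. For $X\sim\mathcal N(0,I_d)$, the condition on $\rho$ holds whenever $\rho D_K/d>C\sigma^2$.*

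*(ii) Suppose that $X\sim\mathcal N(0,I_d)$, the noise is Gaussian, and $\rho D_K/d<\sigma^2$. Then every optimal solution has training error strictly below $\sigma^2$.*

*Proof:* Subtract $g$ from the responses and the experts, and divide both by $\sigma$. The objective becomes $\sigma^2(\kappa-\Gamma)+\rho S$.

(i) Apply Lemma 1 to the heaviest cell of an optimal quantizer. This gives $\mu\ge D_K-D_{K+1}\ge c_0K^{-1}(KF)^{-2/d}$. Since $\Phi=D_K+\mu K$, inequality (10) becomes
$$\Gamma\le C(KF)^{2/d}(S-D_K).$$
An optimal solution has $\rho(S-D_K)\le\sigma^2\Gamma$, so $S=D_K$ and $\Gamma=0$. Halving the experts as in (21) gives $\theta_Z(X)=0$ almost surely. Every cluster has positive probability, because $D_K<D_{K-1}$. So every $\theta_k$ vanishes identically.

For Gaussian $X$, we have $F^{2/d}=1/(2\pi)$. A product of scalar quantizers with $\lfloor K^{1/d}\rfloor$ levels gives $D_K\le CdK^{-2/d}$, which proves the last claim.

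(ii) Let $X'\sim\mathcal N(0,I_d)$ and $\varepsilon'\sim\mathcal N(0,1)$ be independent. Cluster $X'$ optimally, with residual $u'$. Some coordinate, say the first, has $v:=\mathbb E(u'_1)^2\le D_K/d<1$.

Obtain $(X,\varepsilon)$ by rotating the plane of $(X'_1,\varepsilon')$, which preserves the joint law. Keep the clusters, and rotate their centers to obtain new centroids and intercepts. The residual in that plane has a second-moment matrix of determinant $v$. For any $t\in[1,1/v]$, some rotation makes its first diagonal entry $vt$.

The best common slope then leaves squared loss $1/t$. The objective differs from $\sigma^2+\rho D_K$ by
$$\sigma^2(1/t-1)+\rho v(t-1),$$
which is negative for $t$ slightly above $1$. Since every solution has $S\ge D_K$, an optimal one has $\Gamma>0$. Q.E.D.

If the Gaussian log-likelihood loss is used with the true variance and weight $\rho_0$, then $\rho=2\sigma^2\rho_0$. For standard Gaussian features, part (ii) therefore applies to every $\rho_0\le1/2$. This range contains the weights in Experiments 3 and 4 of Chen and Xie (2022), which use standardized data. The comparison is only suggestive, because those data are not Gaussian and the variances there are fitted.

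## 6. Conclusion

Least-squares CluSL has a sharp consistency threshold. It is reached when $\rho$ times the within-cluster variance per feature equals a constant multiple of the noise variance, and the multiple is bounded independently of the dimension. Below the threshold, near-optimal solutions fit noise and their test error stays above the Bayes error. Above it, they are consistent, but they distribute their centroids as k-means does. Any benefit from letting the responses redistribute the centroids must therefore come from outside this regime, for example from small $K$ or very low noise.

Our results concern near-optimal solutions, and do not cover arbitrary stationary points or cluster-specific variances. For $d\ge2$, the exact value of $\Lambda_d$ and the behavior at $\Lambda=\Lambda_d$ remain open. The regime $\Lambda=0$ is also open, apart from the remark after Theorem 3.

## References

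Bemporad, A. (2021). Piecewise linear regression and classification. *arXiv:2103.06189*.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik*, 12:239–252.

Brusco, M. J., Cradit, J. D., Steinley, D., and Fox, G. L. (2008). Cautionary remarks on the use of clusterwise regression. *Multivariate Behavioral Research*, 43(1):29–49.

Brusco, M. J., Cradit, J. D., and Tashchian, A. (2003). Multicriterion clusterwise regression for joint segmentation settings: An application to customer value. *Journal of Marketing Research*, 40(2):225–234.

Bryant, P. and Williamson, J. A. (1978). Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika*, 65(2):273–281.

Bu, D., Kim, H., and Lee, J. (2026). Covariate-guided clusterwise linear regression for generalization to unseen data. In *ICLR*.

Chen, S. and Xie, W. (2022). On cluster-aware supervised learning: Frameworks, convergent algorithms, and applications. *INFORMS Journal on Computing*, 34(1):481–502.

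Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edition. Wiley.

Gitman, I., Chen, J., Lei, E., and Dubrawski, A. (2018). Novel prediction techniques based on clusterwise linear regression. *arXiv:1804.10742*.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Levrard, C. (2015). Nonasymptotic bounds for vector quantization in Hilbert spaces. *Annals of Statistics*, 43(2):592–619.

Liberty, E., Padaki, A., and Ingber, A. (2026). Provably near-optimal PQ in the extended Zador model. *arXiv:2611.31579*.

Manwani, N. and Sastry, P. S. (2015). K-plane regression. *Information Sciences*, 292:39–56.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343.

Ritter, H. and Schulten, K. (1988). Convergence properties of Kohonen's topology conserving maps: Fluctuations, stability, and dimension selection. *Biological Cybernetics*, 60:59–71.

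Rose, K., Gurewitz, E., and Fox, G. C. (1990). Statistical mechanics and phase transitions in clustering. *Physical Review Letters*, 65(8):945–948.

Serov, V., Balanov, A., and Bendory, T. (2026). The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. *arXiv:2605.02448*.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory*, 28(2):139–149.
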